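# Globally Time-Optimal Charge-Balanced Stimuli for Phase Models and Nearby State-Space Models of Spiking Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far a bounded, charge-balanced current can advance or delay the spikes of a neuron oscillator. For phase models, we determine the extreme inter-spike times and all controls attaining them, for every Lipschitz phase response curve and every amplitude bound. We then couple the phase weakly to any finite number of contracting state variables. Under explicit nondegeneracy conditions, and provided that the input cannot reverse a spike, the globally optimal control for a train of $N$ spikes is unique and keeps its bang-bang or bang-singular-bang form. The allowed coupling strength does not depend on $N$. In the bang-bang case, one periodic orbit attains the extreme firing rate among all admissible inputs of zero mean, periodic or not. For sufficiently small amplitude bounds, the bang-bang results hold near every smooth exponentially stable limit cycle whose phase response curve has its median as a regular value. We compute the second-order error of the phase model in that setting, and show by examples that neither smallness nor regularity can be omitted.

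## 1. Introduction

An injected current shifts the spike times of a periodically firing neuron. In therapeutic stimulation this current must have limited amplitude and carry no net charge, since otherwise it harms the tissue and the electrode [1]. It is therefore natural to ask for the earliest and latest spikes that such a current can produce.

The question is usually posed for a phase model, which describes the neuron by its frequency and its phase response curve (PRC) [2]. Nabi and Moehlis [3] found the extreme inter-spike times of several phase models under small bounded inputs. Dasanayake and Li [4] applied the maximum principle to general PRCs and amplitude bounds. They obtained bang-bang controls that switch on a level set of the PRC, found bang-singular-bang maximum-time controls, and observed unbounded delay in the Hodgkin-Huxley phase model. Their derivation rests on necessary conditions, and their comparison with a state-space model is numerical. For the averaged entrainment problem, Tanaka [5] proved global optimality of square waves by Hölder's inequality. Later work has added amplitude variables to the reduction and used them in control design [6–8], and optimal strategies that phase models miss have been reported [9]. General structural stability theorems [10–12] preserve bang-bang and bang-singular-bang solutions under small perturbations of one fixed finite-horizon problem. They do not give a range of perturbations that is uniform in the number of spikes. We know of no earlier proof that the control structures of [3, 4] are globally optimal for long spike trains in a state-space model.

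In this paper, we strengthen the result of [4] in three steps.

1. We solve the phase-model problem for every Lipschitz PRC and every amplitude, with a necessary and sufficient condition for optimality (Theorem 1). This also corrects one assertion of [4]: a minimum-time control need not be bang-bang.
2. We prove that the nondegenerate optimal structures persist, as unique global optima, under weak coupling to contracting variables. This holds uniformly in the number of spikes, provided that the input cannot reverse a spike (Theorem 2). In the bang-bang case we also find the optimum over an infinite horizon, where charge is balanced only on average (Theorem 3).
3. We transfer the bang-bang results to weakly forced stable limit cycles in any dimension, assuming that the median of the PRC is a regular value (Theorem 4).

Several ingredients are classical. The identity in Section 2 is of Weierstrass excess type, and our main inequality is a form of strict dissipativity along a periodic orbit [13]. Quadratic $L^1$ growth at simple switches is familiar from [10], and the local analysis of a singular arc is standard [14].

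Section 2 treats phase models, and Section 3 adds the further state variables. Section 4 gives examples. Section 5 validates the phase reduction for full state-space models and shows the limits of its validity. The derivation of the singular controls is in the appendices.

## 2. Time-Optimal Control of Phase Models under Charge Balance

Let $\omega,M>0$, and let the PRC $Z$ be Lipschitz and $2\pi$-periodic. We write the stimulus as $u=Mv$ and minimize or maximize $T$ subject to

$$
\dot\theta=\omega+MZ(\theta)v,\qquad |v|\le1,\qquad \theta(0)=0,\quad\theta(T)=2\pi,\qquad\int_0^Tv\,dt=0. \tag{1}
$$

Controls are measurable and are identified when they agree almost everywhere. The phase is allowed to move backward.

We set $\sigma=+1$ for minimum time and $\sigma=-1$ for maximum time, and denote the optimal value by $T_\sigma$. Let $a=\min Z$ and $b=\max Z$. Replacing $(Z,v)$ by $(-Z,-v)$ if necessary, we assume $b\ge|a|$.

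### 2.1. Derivation of an Exact Identity for the Spiking Time

Fix a level $\alpha$. Let $\bar v(\theta)\in[-1,1]$ be a periodic feedback that equals $\sigma\operatorname{sgn}(Z-\alpha)$ wherever $Z\ne\alpha$. Suppose that $\omega+MZ\bar v$ has a positive lower bound, and put

$$
\Gamma(\theta)=\frac{\omega+M\alpha\bar v}{\omega+MZ\bar v}.
$$

This function is continuous and equals $1$ where $Z=\alpha$. Direct expansion gives, for every $|v|\le1$,

$$
\omega+M\alpha v-\Gamma\,(\omega+MZv)=\sigma\omega M\,\frac{|Z-\alpha|\,|v-\bar v|}{\omega+MZ\bar v}. \tag{2}
$$

Integrating along any solution of (1), we obtain

$$
\sigma\Big(T-\frac1\omega\int_0^{2\pi}\Gamma\,d\theta\Big)=M\int_0^T\frac{|Z-\alpha|\,|v-\bar v|}{\omega+MZ\bar v}\,dt\ \ge\ 0. \tag{3}
$$

It therefore suffices to find a level for which some admissible control agrees with $\bar v$ off the level set.

### 2.2. Synthesis of the Optimal Controls

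*(Case I: $\sigma=+1$ and $Ma<\omega$, or $\sigma=-1$ and $Mb<\omega$.)* For $|\alpha|<\omega/M$, define

$$
P(\alpha)=\int_{\{\sigma(Z-\alpha)>0\}}\frac{d\theta}{\omega+MZ}-\int_{\{\sigma(Z-\alpha)<0\}}\frac{d\theta}{\omega-MZ}, \tag{4}
$$

where the sets are taken in $[0,2\pi]$. Each denominator has a positive lower bound on its domain of integration. The function $\sigma P$ is nonincreasing. It is strictly decreasing for $\alpha\in[a,b]$, positive for $\alpha<a$, and negative for $\alpha>b$.

If $Mb\ge\omega$, then $\sigma=+1$, and the nonempty open set $\{MZ<\omega\}$ has a boundary point. Since $Z$ is Lipschitz, the integral of $1/(\omega-MZ)$ over that set diverges. Hence $P\to-\infty$ as $\alpha\uparrow\omega/M$. Likewise, if $Ma\le-\omega$, then $P\to+\infty$ as $\alpha\downarrow-\omega/M$. Thus $P$ always changes sign at a unique level $\alpha_\sigma\in(-\omega/M,\omega/M)$.

Give $\bar v$ a constant value $s\in[-1,1]$ on $E=\{Z=\alpha_\sigma\}$. The feedback then has positive speed, and over one cycle

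$$
\int\bar v\,dt=P(\alpha_\sigma)+\frac{s\,|E|}{\omega+M\alpha_\sigma s}.
$$

At $s=\pm1$ this expression equals the two one-sided limits of $P$ at $\alpha_\sigma$. Some $s$ therefore makes it zero.

*(Case II: $\sigma=+1$ and $Ma\ge\omega$, or $\sigma=-1$ and $-Ma<\omega\le Mb$.)* Take $\alpha_+=a$ or $\alpha_-=b$, respectively, and $\bar v\equiv1$. Under $v=1$ a cycle lasts $t_M=\int_0^{2\pi}d\theta/(\omega+MZ)$. Interrupt it at a phase where $Z=\alpha_\sigma$, and hold the phase there with $v=-\omega/(M\alpha_\sigma)$ for the time $M\alpha_\sigma t_M/\omega$. The resulting control is admissible.

*(Case III: $\sigma=-1$ and $Ma\le-\omega$.)* There are phases with $MZ=\omega$ and with $MZ=-\omega$. Travel with $v=0$, and wait equally long at these two phases with $v=-1$ and $v=1$, respectively. The charge is zero for every waiting time.

**Theorem 1.** *Let $Z$ be Lipschitz and $2\pi$-periodic, with $b\ge|a|$, and let $M>0$. In Case III the spiking time is unbounded. In Cases I and II the optimum is attained, and an admissible control is optimal if and only if*

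$$
v(t)=\sigma\operatorname{sgn}\big(Z(\theta(t))-\alpha_\sigma\big)\quad\text{for almost every }t\text{ with }Z(\theta(t))\ne\alpha_\sigma .
$$

*The optimal value is $T_\sigma=\omega^{-1}\int_0^{2\pi}\Gamma\,d\theta$. In Case II this reads*

$$
T_\sigma=\Big(1+\frac{M\alpha_\sigma}{\omega}\Big)\int_0^{2\pi}\frac{d\theta}{\omega+MZ}. \tag{5}
$$

*The optimal control is unique in Case I if $\{Z=\alpha_\sigma\}$ has measure zero. It is unique in Case II if this set meets $[0,2\pi]$ in one point.*

*Proof.* Everything except uniqueness follows from (3) and the constructions above. A Lipschitz function has derivative zero almost everywhere on the preimage of a null set. In Case I the speed on the level set is at least $\omega-M|\alpha_\sigma|>0$. So no time is spent there, and the feedback determines the trajectory. In Case II an optimal phase is nondecreasing and can wait at only one point. Charge balance fixes the waiting time. ∎

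## 3. Time-Optimal Control with Additional State Variables

We now couple the phase to a variable $y$ in the closed unit ball $B\subset\mathbb R^d$. It may represent amplitude deviations, adaptation currents or synaptic states. The model is

$$
\dot\theta=\Omega(\theta,y,v):=\omega+M\big[Z(\theta)v+\varepsilon\,r(\theta,y,v)\big],\qquad \dot y=h(\theta,y,v). \tag{6}
$$

Throughout this section we assume the following.

**(H)** The functions $Z,r,h$ are smooth and $2\pi$-periodic in $\theta$. The functions $r,h$ are defined for $y$ in a neighborhood of $B$ and are affine in $v$. There is $\kappa>0$ such that, for all $\theta$, all $|v|\le1$ and all $\xi\in\mathbb R^d$,

$$
y\cdot h<0\ \text{ on }\partial B,\qquad \xi\cdot(\partial_yh)\,\xi\le-\kappa|\xi|^2\ \text{ on }B .
$$

For a function that is affine in $v$ we use subscripts as in $\Omega=\Omega_0+v\Omega_1$. We call Case I *regular* if $Z'\ne0$ on $\{Z=\alpha_\sigma\}$. This set then consists of finitely many phases $s_1,\dots,s_m$ per period.

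### 3.1. Optimal Spike Trains

Suppose that $M|Z(0)|<\omega$, which holds for every $M$ if $Z(0)=0$. For small $\varepsilon$, each phase $2\pi k$ is then crossed at most once. The *$N$-spike problem* starts from $\theta=0$ and $y=y_0\in B$. It asks for the extreme time at which $\theta=2\pi N$, subject to $|v|\le1$ and zero charge in each of the $N$ cycles. The final value of $y$ is free. For $N=1$ and $\varepsilon=0$ this is problem (1).

**Theorem 2.** *Assume (H) and $M|Z(0)|<\omega$. In each situation below there are $\varepsilon_0,C>0$, independent of $N$ and $y_0$, such that the conclusion holds for $0<\varepsilon\le\varepsilon_0$.*

*(I) In the regular Case I, the $N$-spike problem has exactly one globally optimal control. It is bang-bang, and it equals $\sigma\operatorname{sgn}(Z-\alpha_\sigma)$ at all phases farther than $C\varepsilon$ from the $s_i$. If $Z(0)\ne\alpha_\sigma$, it switches exactly $m$ times per cycle.*

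*(II) Let $\sigma=-1$ and $-Ma<\omega<Mb$. Suppose that $Z=b$ at just one phase $\theta_*$ per period, and that $Z''(\theta_*)<0$. Then the $N$-spike problem has exactly one globally optimal control. In each cycle it consists of an arc $v=1$, one singular arc, and another arc $v=1$. On the singular arc, $\theta$ is within $C\varepsilon$ of $\theta_*$ modulo $2\pi$, and $|v+\omega/(Mb)|\le C\varepsilon$.*

*(III) If $\sigma=-1$ and $Ma<-\omega$, the spiking time is unbounded.*

### 3.2. Optimal Sustained Firing

One might hope to do better by carrying charge from one cycle to the next, or by using subharmonic or aperiodic inputs. In the regular Case I this gives no gain in firing rate. A *balanced loop with $N\ge1$ turns* is a trajectory on some interval $[0,T]$ with

$$
|v|\le1,\qquad \theta(T)=\theta(0)+2\pi N,\qquad y(T)=y(0),\qquad \int_0^Tv\,dt=0.
$$

**Theorem 3.** *Assume (H) and the regular Case I. For all sufficiently small $\varepsilon>0$ there is a balanced loop with one turn, of period $T^*_\sigma$, with the following properties.*

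*(i) Its control is bang-bang with exactly $m$ switches per period, each within $C\varepsilon$ of one of the $s_i$.*

*(ii) Every balanced loop with any number $N$ of turns satisfies $\sigma(T-NT_\sigma^*)\ge0$. Equality holds only if it runs $N$ times around this orbit.*

*(iii) Every trajectory with $y(0)\in B$ and $|v|\le1$ satisfies, for all $t\ge0$,*

$$
\sigma\Big(\theta(t)-\theta(0)-\frac{2\pi t}{T_\sigma^*}\Big)\le C\Big(1+\Big|\int_0^tv\,dt\Big|\Big).
$$

### 3.3. Derivation in Case I: Bang-Bang Control

We prove Theorems 2(I) and 3 together. Since $M|\alpha_\sigma|<\omega$, there are disjoint closed arcs $U_i$ around the $s_i$ and a constant $c>0$ such that, for small $\varepsilon$ and all $y\in B$,

$$
\begin{aligned}
&|Z'|\ge c\ \text{ and }\ \Omega(\theta,y,v)\ge c &&\text{on the }U_i,\text{ for all }|v|\le1,\\
&|Z-\alpha_\sigma|\ge c\ \text{ and }\ \Omega(\theta,y,\bar v)\ge c &&\text{off the }U_i,\\
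&\sigma P'(\alpha)=-\frac{2\omega}{\omega^2-M^2\alpha^2}\sum_{Z(s)=\alpha}\frac1{|Z'(s)|}\le-c &&\text{for }|\alpha-\alpha_\sigma|\le c .
\end{aligned} \tag{7}
$$

The sum runs over one period. Below, $c$ and $C$ may change from line to line. They depend only on $Z$, $\omega$, $\kappa$, $d$, the constant in (7), and upper bounds for $M$ and for the $C^2$ norms of $r$ and $h$.

**Step 1: construction of a reference trajectory.** For the $N$-spike problem, let $I_k=[2\pi(k-1),2\pi k]$ for $1\le k\le N$. For the periodic problem there is a single cycle $I_1$, namely the circle.

Let $\mathcal K$ be the set of families $(\alpha_k,\chi_k)$ in which $|\alpha_k-\alpha_\sigma|\le C_2\varepsilon$ and $\chi_k:I_k\to\mathbb R$ has supremum norm and Lipschitz constant at most $C_1\varepsilon$. This set is convex, and it is compact in the uniform topology. We will choose $C_1$, then $C_2$, and then $\varepsilon_0$.

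Given an element of $\mathcal K$, let $\alpha$ and $\chi$ equal $\alpha_k$ and $\chi_k$ on $I_k$, and put

$$
\psi=Z-\alpha+\chi,\qquad v^*=\sigma\operatorname{sgn}\psi,\qquad \ell=(Z-\alpha)v+\varepsilon r .
$$

For small $\varepsilon$, the function $\psi$ is monotone with $|\psi'|\ge c$ on each component of $U_i\cap I_k$. Off the $U_i$ we have $|\psi|\ge c$ and $v^*=\bar v$. Hence $v^*$ has the switching structure asserted in the theorems, and $\Omega(\theta,y,v^*)\ge c$. Moreover, $v^*$ depends continuously in $L^1$ on the element of $\mathcal K$.

Let a prime denote $d/d\theta$, and let a star denote evaluation at $(\theta,y^*(\theta),v^*(\theta))$. Define $y^*$ and a row vector $\mu$ by

$$
y^{*\prime}=\frac{h^*}{\Omega^*},\qquad \mu'=-\Big[\partial_y\frac{\ell}{\Omega}\Big]^*-\mu\Big[\partial_y\frac h\Omega\Big]^* . \tag{8}
$$

For $N$ spikes we impose $y^*(0)=y_0$ and $\mu(2\pi N)=0$. In the periodic problem both functions are required to be periodic.

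The symmetric part of $\partial_y(h/\Omega)=\Omega^{-1}\partial_yh+O(\varepsilon)$ is at most $-c$. So the first equation preserves $B$ and contracts forward, while the second contracts backward. Both have unique solutions, which depend continuously on the element of $\mathcal K$. Since $\partial_y(\ell/\Omega)=O(\varepsilon)$, we have

$$
|y^{*\prime}|\le C,\qquad |\mu|+|\mu'|\le C\varepsilon, \tag{9}
$$

with $C$ independent of $N$, $C_1$ and $C_2$.

Now define $\tilde\chi$ by

$$
Z-\alpha+\tilde\chi=\frac1\omega\Big[(\ell_1+\mu h_1)\,\Omega_0-(\ell_0+\mu h_0)\,\Omega_1\Big]_{y=y^*(\theta)} . \tag{10}
$$

The right side does not contain the discontinuous function $v^*$. After $Z-\alpha$ is cancelled, every term carries a factor $\varepsilon$ or $\mu$. By (9), the supremum norm and the Lipschitz constant of $\tilde\chi$ on each cycle are at most $C\varepsilon$. We take this $C$ as $C_1$.

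The normalized charge in cycle $k$ is $q_k=\int_{I_k}v^*/\Omega^*\,d\theta$. The functions $v^*$ and $\sigma\operatorname{sgn}(Z-\alpha_k)$ differ on a subset of $I_k$ of measure at most $CC_1\varepsilon$. Therefore

$$
|q_k-P(\alpha_k)|\le C(1+C_1)\varepsilon .
$$

By (7), we can choose $C_2$ so that $\sigma q_k<0$ when $\alpha_k=\alpha_\sigma+C_2\varepsilon$, and $\sigma q_k>0$ when $\alpha_k=\alpha_\sigma-C_2\varepsilon$. Let $\tilde\alpha_k$ be the point of $[\alpha_\sigma-C_2\varepsilon,\alpha_\sigma+C_2\varepsilon]$ nearest to $\alpha_k+\sigma q_k$.

The map $(\alpha,\chi)\mapsto(\tilde\alpha,\tilde\chi)$ is continuous from $\mathcal K$ to itself, so Schauder's theorem gives a fixed point. The sign conditions exclude the endpoint values of $\alpha_k$, and hence every $q_k$ vanishes. We use this fixed point from now on. The reference trajectory is then admissible, and the right side of (10) equals $\psi$.

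**Step 2: comparison with an arbitrary trajectory.** Take any competing trajectory on $[0,T]$. Its phase need not be monotone. Put

$$
e=y-y^*(\theta),\qquad w=|v-v^*(\theta)|,\qquad \rho=\frac{\ell^*}{\Omega^*},\qquad K=\ell+\mu h-\frac{\ell^*+\mu h^*}{\Omega^*}\,\Omega .
$$

The functions $y^*$ and $\mu$ are continuous, and they are $C^1$ except at isolated phases that are crossed with positive speed. The chain rule gives, almost everywhere,

$$
\ell+\frac d{dt}(\mu e)-\rho\,\dot\theta=K+\Omega\,\mu'e .
$$

From the definition of $K$ and from (8) and (10),

$$
K^*=0,\qquad[\partial_yK]^*=-\Omega^*\mu',\qquad[\partial_vK]^*=\frac{\omega\psi}{\Omega^*}.
$$

The function $K$ is affine in $v$, and $\partial_y^2K$ and $\partial_v\partial_yK$ are $O(\varepsilon)$. Also $|\Omega-\Omega^*|\le C(w+\varepsilon|e|)$ and $\sigma\psi\,(v-v^*)=-|\psi|w$. Taylor's formula in $y$ now yields

$$
\sigma\Big[\ell+\frac d{dt}(\mu e)-\rho\,\dot\theta\Big]\le-c\,|\psi|\,w+C\varepsilon\big(|e|^2+|e|\,w\big). \tag{11}
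$$

**Step 3: estimates independent of the horizon.** Let $J_j=[j,j+1]\cap[0,T]$ for $j\ge0$, and set

$$
W_j=\int_{J_j}w\,dt,\qquad D=\sum_jW_j^2 .
$$

For small $\delta$, the set $\{|\psi|<\delta\}$ consists, in each cycle, of at most $m+1$ intervals of length at most $C\delta$. These lie in the $U_i$, so each is crossed at most once, with speed at least $c$. In unit time the phase visits a bounded number of cycles. Thus the trajectory spends time at most $C\delta$ in this set during $J_j$. After enlarging $C$, the bound holds for all $\delta>0$.

Since $w\le2$, it follows that $\int_{J_j}|\psi|w\,dt\ge\delta(W_j-2C\delta)$. Taking $\delta=W_j/(4C)$ and summing gives

$$
\int_0^T|\psi|\,w\,dt\ge cD. \tag{12}
$$

Next, $\dot e=h-h^*\Omega/\Omega^*$, which equals $h(\theta,y,v)-h(\theta,y^*,v)+O(w+\varepsilon|e|)$. By (H), for small $\varepsilon$,

$$
\frac d{dt}|e|\le-\frac\kappa2|e|+Cw. \tag{13}
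$$

Consequently

$$
\sup_{J_j}|e|\le\exp(-\kappa j/2)\,|e(0)|+C\sum_{i\le j}\exp\big(-\kappa(j-i)/2\big)\,W_i .
$$

Young's convolution inequality and the Cauchy-Schwarz inequality then give

$$
\int_0^T\big(|e|^2+|e|\,w\big)\,dt\le C\big(|e(0)|^2+D\big). \tag{14}
$$

We integrate (11), apply (12) and (14), and substitute $M\ell=\dot\theta-\omega-M\alpha v$. For $\varepsilon$ below a threshold independent of $T$ and $N$, the result is

$$
\sigma\Big(\omega T+M\int_0^T\alpha v\,dt-\int_{\theta(0)}^{\theta(T)}(1-M\rho)\,d\theta-M\big[\mu e\big]_0^T\Big)\ \ge\ M\big(cD-C\varepsilon|e(0)|^2\big). \tag{15}
$$

Finally, $1-M\rho=(\omega+M\alpha v^*)/\Omega^*$ and $q_k=0$. So the integral of $1-M\rho$ over a cycle is $\omega$ times the duration of that cycle on the reference trajectory.

**Step 4: optimality and uniqueness.** In the $N$-spike problem we have $e(0)=0$, $\mu(2\pi N)=0$ and $\int\alpha v\,dt=0$. If $T_{\rm ref}$ is the duration of the reference trajectory, then (15) becomes

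$$
\sigma\omega(T-T_{\rm ref})\ge cMD .
$$

Hence the reference trajectory is optimal. Any optimal trajectory has $D=0$, so $w=0$, and then $e=0$ by (13). This proves Theorem 2(I).

In the periodic problem $\alpha$ is constant, and we let $T_\sigma^*$ be the period of the reference orbit. For a balanced loop, $e(T)=e(0)$ and $[\mu e]_0^T=0$. Since $T\ge c$, inequality (13) gives $|e(0)|\le C\sup_jW_j\le C\sqrt D$. For small $\varepsilon$, (15) therefore yields

$$
\sigma\omega(T-NT^*_\sigma)\ge cMD .
$$

Again $D=0$ forces $w=0$ and $e=0$, which proves Theorem 3(ii).

For an arbitrary trajectory, $e$ and $\mu$ are bounded. The phase integral in (15) differs from $\omega T_\sigma^*(\theta(T)-\theta(0))/2\pi$ by a bounded amount. This proves Theorem 3(iii). ∎

### 3.4. Derivation in Cases II and III: Singular Control

Theorem 2(II) is proved in Appendix B.

For Theorem 2(III), note that $Mb\ge-Ma>\omega$. At a global maximum or minimum of $Z$, the feedback $v=-\Omega_0/\Omega_1=-\omega/(MZ)+O(\varepsilon)$ holds the phase fixed. For small $\varepsilon$ the two feedbacks are admissible, are bounded away from zero, and have opposite signs. Travel with $v=0$ and wait as long as desired at the first of these phases. Then wait at the second until the charge returns to zero. ∎

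## 4. Examples

### 4.1. SNIPER Model with Adaptation

Let $Z=z_d(1-\cos\theta)$ with $z_d>0$, so that $a=Z(0)=0$ and $b=2z_d$. All level sets are finite, so $P$ is continuous, and it does not vanish at $a$ or at $b$. Case I is therefore always regular. For $M\ge\omega/(2z_d)$, formula (5) gives the maximum time

$$
T_-=\frac{2\pi}{\omega}\sqrt{1+\frac{2Mz_d}{\omega}} .
$$

Now add an adaptation current,

$$
\dot\theta=\omega+MZ(\theta)(v-\varepsilon y),\qquad \dot y=-\kappa\big(y-y_\infty(\theta)\big),
$$

where $y_\infty$ is smooth and periodic with $|y_\infty|<1$. Condition (H) holds. Theorem 2 applies to the minimum-time problem for every $M$, and to the maximum-time problem for every $M\ne\omega/(2z_d)$.

### 4.2. A Minimum-Time Control That Is Not Bang-Bang

Let $\omega=1$, $Z=2+\cos\theta$ and $M>1$. By Theorem 1, the unique minimum-time stimulus is $u=M$, interrupted by a wait at $\theta=\pi$ with $u=-1$. The minimum time is

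$$
T_+=2\pi\sqrt{\frac{1+M}{1+3M}} .
$$

In [4], singular arcs are excluded from minimum-time controls because the phase does not advance on them. Here the wait returns charge at the phase where this costs least. Theorem 1 shows that such a wait can be optimal only if $Z$ has no zero and $M\min|Z|\ge\omega$.

## 5. Validation of the Phase Reduction for Full State-Space Models

### 5.1. Weakly Forced Limit Cycles

Consider a smooth system

$$
\dot x=F(x)+u\,G(x),\qquad x\in\mathbb R^n,\qquad |u|\le M. \tag{16}
$$

Suppose that for $u=0$ it has a periodic orbit $\gamma$ of period $2\pi/\omega$ whose nontrivial Floquet multipliers lie inside the unit circle. This setting includes conductance-based neurons and networks with a stable collective rhythm.

The isochron through a point of $\gamma$ is a smooth hypersurface transverse to the flow [15], and the other isochrons are its images under the flow. Hence the asymptotic phase $\theta$ is smooth near $\gamma$. The normal bundle of $\gamma$ is orientable and therefore trivial. So there are coordinates $(\theta,z)$, with $z\in\mathbb R^{n-1}$ vanishing on $\gamma$, in which

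$$
\dot\theta=\omega+\zeta(\theta,z)u,\qquad\dot z=f(\theta,z)+g(\theta,z)u,\qquad f(\theta,0)=0 .
$$

The PRC is $Z(\theta)=\zeta(\theta,0)$. Let $\alpha_0$ be its median over one period, and put $v_0=\operatorname{sgn}(Z-\alpha_0)$. Let $z_1$ be the periodic solution of $\omega z_1'=\partial_zf(\theta,0)z_1+g(\theta,0)v_0$, and define

$$
\Delta=-\frac1{\omega^2}\int_0^{2\pi}\partial_z\zeta(\theta,0)\,z_1(\theta)\,v_0(\theta)\,d\theta .
$$

**Theorem 4.** *Suppose that $Z'\ne0$ on $\{Z=\alpha_0\}$, and let $m$ be the number of points of this set per period. There are a neighborhood $\mathcal U$ of $\gamma$ and a number $M_0>0$ such that the following hold for (16), for $0<M\le M_0$ and both signs $\sigma$.*

*(i) Start on $\gamma$ at phase $0$, and count crossings of the isochron $\theta=0$ as spikes. For every $N$, the $N$-spike problem has a unique globally optimal control. It is bang-bang and agrees with the optimal feedback of the phase model except within $O(M)$ of the switching phases.*

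*(ii) Among all balanced loops in $\mathcal U$, with any number of turns, exactly one orbit attains the extreme time per turn $T_\sigma^*$. It closes after one turn, and its control is bang-bang with $m$ switches.*

*(iii) If $x(0)\in\mathcal U$ and $t^{-1}\int_0^tu\,dt\to0$, then*

$$
\frac{2\pi}{T_-^*}\le\liminf_{t\to\infty}\frac{\theta(t)}t\le\limsup_{t\to\infty}\frac{\theta(t)}t\le\frac{2\pi}{T_+^*}.
$$

*The orbits in (ii) attain these bounds.*

*(iv) With $T_\sigma$ as in Theorem 1, we have $T_\sigma^*=T_\sigma+\Delta M^2+O(M^3)$. The coefficient $\Delta$ is the same for the minimum and the maximum.*

*Proof.* Multiplying $z$ by the square root of a periodic Lyapunov matrix, we may assume that $\xi\cdot\partial_zf(\theta,0)\xi\le-2\kappa|\xi|^2$ for some $\kappa>0$. This change does not affect $\Delta$. On a fixed small tube $\mathcal U$ around $\gamma$, and for small $M$, we then have

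$$
\frac d{dt}|z|\le-\kappa|z|+M\max_\theta|g(\theta,0)| .
$$

Fix $R>\max|g(\theta,0)|/\kappa$. Every trajectory starting in $\mathcal U$ enters $\{|z|\le RM\}$ in finite time and remains there. In particular, every loop in $\mathcal U$ lies in this smaller tube.

The substitution $z=RMy$ turns (16) into (6), with

$$
\varepsilon=M,\qquad r=\frac{\zeta(\theta,RMy)-Z(\theta)}{M}\,v,\qquad h=\frac{f(\theta,RMy)}{RM}+\frac{g(\theta,RMy)}{R}\,v .
$$

For small $M$ these functions satisfy (H), and their $C^2$ norms are bounded independently of $M$.

At $M=0$ the function $P$ in (4) vanishes at $\alpha_0$ and has nonzero derivative there. The implicit function theorem gives $\alpha_\sigma=\alpha_0+O(M)$, so (7) holds with one constant for all small $M$. The threshold for $\varepsilon$ in Section 3.3 is therefore independent of $M$, and $\varepsilon=M$ lies below it once $M$ is small. This proves (i), (ii) and (iii).

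For (iv), integrate (2) with $\alpha=\alpha_\sigma$ along the optimal orbit, where $\omega+MZv=\dot\theta-M(\zeta-Z)v$. The controls $v$ and $\bar v$ differ only for a time $O(M)$, during which $|Z-\alpha_\sigma|=O(M)$. Hence

$$
\omega(T_\sigma^*-T_\sigma)=-M\int_0^{T_\sigma^*}\Gamma\,(\zeta-Z)\,v\,dt+O(M^3).
$$

Here $\Gamma=1+O(M)$ and $dt/d\theta=1/\omega+O(M)$. The control differs from $\sigma v_0$ by $O(M)$ in $L^1$, so contraction of the $z$-equation gives $z=\sigma Mz_1+O(M^2)$ uniformly. Substituting these expansions and using $\sigma^2=1$ proves (iv). ∎

The periods and rates in (ii)–(iv) do not depend on which section is used to register a spike.

### 5.2. Limits of the Validation

Consider the two-dimensional oscillator

$$
\dot\theta=1+\big(Z(\theta)-\beta g_0(\theta)z\big)u,\qquad \dot z=-z\,\dot\theta+g_0(\theta)u,
$$

where $g_0$ is smooth and periodic with $|g_0|\le1$. Its limit cycle $z=0$ has PRC $Z$ and Floquet multiplier $\exp(-2\pi)$. In both examples below, $\dot\theta>1/2$ on the band $|z|\le2M$, so this band is invariant. Since $g_0u\,dt=dz+z\,d\theta$, every loop with $N$ turns in the band satisfies

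$$
T=2\pi N-\int Zu\,dt+\beta\int z^2\,d\theta. \tag{17}
$$

*Smallness is needed.* Take $Z=\sin\theta$, $g_0=1$, $\beta>20$ and $M=2/\beta$. Put $\hat z=(\sin\theta-\cos\theta)/(2\beta)$. Integration by parts turns (17) into

$$
T=N\Big(2\pi-\frac\pi{2\beta}\Big)+\beta\int(z-\hat z)^2\,d\theta .
$$

The orbit $z=\hat z$ has $u\,dt=\beta^{-1}\sin\theta\,d\theta$, so it is balanced. Its control is

$$
u=\frac{\sin\theta}{\beta-\frac12\sin\theta\,(\sin\theta+\cos\theta)},\qquad |u|\le\frac1{\beta-1}<M .
$$

Thus the unique fastest orbit in the band never uses the values $\pm M$. Since $\beta$ can be arbitrarily large, the PRC, the frequency and the Floquet multiplier alone cannot guarantee the bang-bang structure at small amplitudes.

*Regularity is needed.* Take $\beta=1$ and $M$ small. Let $Z$ be a nonzero smooth odd PRC that vanishes on an arc, and let $g_0\not\equiv0$ be supported in that arc. Where $Z\ne0$ we have $\dot\theta=1+Zu$, and so

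$$
\int Zu\,dt\le N\int_0^{2\pi}\frac{M|Z|}{1+M|Z|}\,d\theta .
$$

The feedback $u=M\operatorname{sgn}Z$, with $\operatorname{sgn}0=0$, attains this bound with $z\equiv0$. It is balanced because $Z$ is odd. By (17), every fastest loop has $z\equiv0$, and hence $u=0$ wherever $g_0\ne0$. No bang-bang control is optimal, however small $M$ is.

## 6. Conclusion and Future Work

We solved the charge-balanced time-optimal problem for all Lipschitz phase models. Under the hypotheses of Theorem 2, its bang-bang and bang-singular-bang solutions continue to unique global optima when the phase is weakly coupled to contracting variables, uniformly in the length of the spike train. For weakly forced stable limit cycles with a regular median, we identified the extreme firing rates of the full model and the second-order error of the phase reduction.

Several questions remain. We have not computed $\varepsilon_0$ or $M_0$ for a particular conductance-based model, so we do not claim that the amplitudes simulated in [4] lie in the proved range. Theorem 2 does not cover the maximum-time problem at the transition amplitudes $Mb=\omega$ and $Ma=-\omega$. Nor have we determined the optimal sustained firing of (6) in the singular regime, where balance on average allows waiting time to be moved between cycles.

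## Appendix A. The Maximum Principle

We use the following standard form [16, 17].

*Let $\dot X=\mathcal F(X,v)$ be smooth, with $|v|\le1$ and $X(0)$ fixed. Let some coordinates of $X(T)$ be prescribed, and let $V$ be a $C^1$ function of the remaining ones. Suppose that a control maximizes $T+V$, with $T$ free. Then there are $\lambda_0\ge0$ and an absolutely continuous row vector $\Lambda$, not both zero, such that $H=\lambda_0+\Lambda\mathcal F$ satisfies*

$$
\dot\Lambda=-\partial_XH,\qquad H=\max_{|v|\le1}H=0\qquad\text{almost everywhere.}
$$

*The components of $\Lambda(T)$ along the free coordinates equal $\lambda_0\nabla V$.*

## Appendix B. Derivation of the Bang-Singular-Bang Controls

We prove Theorem 2(II). We first maximize $T+V(y(T))$ over one balanced cycle starting from $y_0$, where $V\in C^1(B)$ has a small gradient. We then use dynamic programming. The ball $B$ is invariant and $y(T)$ lies in its interior, so no state constraint is needed.

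**Step 1: existence and convergence.** Integrating (2) with $\alpha=b$ and $\bar v=1$ along (6) gives $T\le T_-+C\varepsilon T$. Thus admissible times are bounded.

For a competitor, use $v=1$ and interrupt it at $\theta_*$ with the holding feedback $v=-\Omega_0/\Omega_1$. The intermediate value theorem supplies a holding time that balances the charge, and the total time is $T_-+O(\varepsilon)$. Since the system is affine in $v$, weak-$*$ compactness gives an optimal control.

Consider any sequence of such problems with $\varepsilon+\sup|\nabla V|\to0$, and any choice of optimal controls. Along a subsequence, the trajectories converge uniformly and the controls converge weak-$*$. The limit is admissible for (1) and has duration $T_-$. It is therefore the unique optimum of Theorem 1, which waits at $\theta_*$ during an interval $[\bar t_1,\bar t_2]$.

**Step 2: the multipliers.** Apply Appendix A to the state $X=(\theta,y,\int v)$, with

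$$
H=\lambda_0+\lambda\Omega+\mu h+\eta v,\qquad\phi=\partial_vH,\qquad \mu(T)=\lambda_0\nabla V .
$$

Here $\eta$ is constant, and $\mu$ now denotes the costate of $y$ as a function of time. Normalize so that $\lambda_0+|\lambda(T)|+|\eta|=1$. Along a further subsequence, the multipliers converge uniformly to nontrivial multipliers of the limit trajectory, with $\mu\equiv0$.

On $[\bar t_1,\bar t_2]$ the limit control lies in $(-1,1)$, so $\phi=H=0$ there. This gives $\lambda=-\lambda_0/\omega$ on that interval and $\eta=Mb\lambda_0/\omega$. Nontriviality forces $\lambda_0>0$, and we rescale to $\lambda_0=1$. The equation $H=0$ then shows that the limit switching function is

$$
\phi=\frac{M(b-Z)}{\omega+MZ},
$$

which is positive outside $[\bar t_1,\bar t_2]$.

**Step 3: the sequence of arcs.** For a system that is affine in one input, $\dot\phi$ does not contain $v$, and $\ddot\phi=A_0+A_1v$. The coefficients are smooth in the state, the multipliers and $\varepsilon$. When $\varepsilon=0$ and $\mu=0$,

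$$
\dot\phi=\lambda M\omega Z',\qquad\ddot\phi=\lambda M\omega\big[Z''(\omega+MZv)-M(Z')^2v\big].
$$

On the waiting arc the last expression is $M|Z''(\theta_*)|(\omega+Mbv)$.

Fix a small $\tau>0$ and let $J=[\bar t_1-\tau,\bar t_2+\tau]$. Far enough along the subsequence, $A_0+A_1>0>A_0-A_1$ on $J$, and $\phi>0$ outside the interior of $J$. Within $J$, the function $\phi$ is therefore concave where it is negative and convex where it is positive. It can be neither negative nor positive on an interval bounded by two zeros.

Hence $\phi\ge0$, and its zero set is an interval $[t_1,t_2]$. Charge balance forces this interval to have positive length. The control is $-A_0/A_1$ on it and $1$ elsewhere. Since $\tau$ is arbitrary and the controls converge weak-$*$, we have $t_i\to\bar t_i$.

**Step 4: the shooting equations.** Integrate the state and adjoint equations with this sequence of three arcs. Regard $(t_1,t_2,T,\eta,\lambda(0),\mu(0))$ as unknowns and $(y_0,\mu_T,\varepsilon)$ as parameters in

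$$
H(0)=0,\quad\phi(t_1)=0,\quad\dot\phi(t_1)=0,\quad\theta(T)=2\pi,\quad\int_0^Tv\,dt=0,\quad\mu(T)=\mu_T. \tag{18}
$$

At $\varepsilon=0$ and $\mu_T=0$, the limit found above solves (18) for every $y_0$. We check that the Jacobian is invertible there by showing that a null vector must vanish.

- The equation for $\mu$ is linear and homogeneous, so $\delta\mu(T)=0$ gives $\delta\mu(0)=0$. The remaining variations are then those of the phase model.
- Since $Z''(\theta_*)\ne0$, the equation for $\dot\phi(t_1)$ gives $\delta t_1=0$.
- We have $H(0)=1+\omega\lambda(t_1)+\phi(t_1)$ and $\phi(t_1)=Mb\lambda(t_1)+\eta$. These give $\delta\lambda(0)=\delta\eta=0$.
- The final phase gives $\delta T=\delta t_2$, and the charge then gives $\delta t_2=0$.

By the implicit function theorem and the compactness of $B$, system (18) has a locally unique smooth solution for $y_0\in B$ and $|\mu_T|,\varepsilon\le\delta_0$. Steps 1–3 applied to an arbitrary sequence. So, after decreasing $\delta_0$, every optimal control with $\varepsilon,\sup|\nabla V|\le\delta_0$ is given by this solution, with $\mu_T=\nabla V(y(T))$.

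Write $Y=y(T)$ and $S=\mu(0)$ for the solution, as functions of $(y_0,\mu_T,\varepsilon)$. Along a variation within this family at fixed $\varepsilon$, we have $\frac d{dt}(\Lambda\,\delta X)=\phi\,\delta v=0$. The pairing has no jump at the junctions, because $\phi$ vanishes there. Together with $H=0$, this gives

$$
dT+\mu_T\,dY=S\,dy_0. \tag{19}
$$

At $\varepsilon=0$ and $\mu_T=0$, we have $S=0$ and the control does not depend on $y_0$. By (H), both $\partial_{y_0}Y$ and $\partial_{\mu_T}S$ then have norm at most $\exp(-\kappa T_-)$. Decreasing $\delta_0$ once more, we obtain constants $\varrho<1$ and $C_0$ with

$$
\begin{gathered}
\|\partial_{y_0}Y\|\le\varrho,\qquad\|\partial_{\mu_T}S\|\le\varrho,\qquad\|\partial_{\mu_T}Y\|\le C_0,\\
|S|\le\varrho|\mu_T|+C_0\varepsilon,\qquad\|\partial_{y_0}S\|\le C_0(|\mu_T|+\varepsilon).
\end{gathered} \tag{20}
$$

**Step 5: induction on the number of spikes.** Put $C_3=C_0/(1-\varrho)$ and $C_4=C_0(1+C_3)/(1-\varrho)$. Take $\varepsilon\le\delta_0$ so small that $C_3\varepsilon\le\delta_0$ and $C_0C_4\varepsilon\le1-\varrho$. Suppose that

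$$
|\nabla V|\le C_3\varepsilon,\qquad\operatorname{Lip}(\nabla V)\le C_4\varepsilon. \tag{21}
$$

By (20), the map $\mu_T\mapsto\nabla V(Y(y_0,\mu_T,\varepsilon))$ is a contraction. It has one fixed point $\mu_T(y_0)$, so the one-cycle optimal control is unique. The Lipschitz constant of $\mu_T(y_0)$ is at most $C_4\varepsilon\varrho/(1-C_0C_4\varepsilon)\le C_4\varepsilon$.

The optimal value $\tilde V(y_0)=T+V(Y)$ is Lipschitz. By (19), its gradient is $S(y_0,\mu_T(y_0),\varepsilon)$ almost everywhere, and hence everywhere by continuity. Now (20) gives

$$
|\nabla\tilde V|\le(\varrho C_3+C_0)\varepsilon=C_3\varepsilon,\qquad
\operatorname{Lip}(\nabla\tilde V)\le\big(C_0(1+C_3)+\varrho C_4\big)\varepsilon=C_4\varepsilon .
$$

So $\tilde V$ satisfies (21) as well.

Starting from $V=0$, we conclude that the value function for any number of remaining cycles satisfies (21). A control for $N$ spikes is optimal exactly when each cycle is optimal for the value function of the cycles after it. It therefore exists, is unique, and has three arcs in each cycle. Finally, $|\mu_T|\le C_3\varepsilon$ in every cycle, so the smooth dependence in (18) gives the stated bounds on the singular arcs. ∎
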